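# Differential Semblance with Statics in Two Dimensions: A Kinematic Dual Problem without Spurious Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract** The abstract theory of Differential Semblance Optimization (DSO) assumes that a certain dual problem has only one stationary point. We prove a result of this kind for laterally heterogeneous media in two dimensions. The data are modeled as time shifts by least travel time, and the model is enlarged by a fixed linear space of trace shifts ("statics").

The main tool is an inequality. The back-projection of any residual along least-time rays is bounded below by a quadratic form which counts ray crossings and does not depend on the medium. This holds for transmission with full or partial coverage, and for reflection from one interface. Caustics are allowed, but the rays must not graze the boundary. It follows that, for all data, every stationary point of a differentiable convex travel-time misfit over slowness and statics is a global minimizer.

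For a closed ring of sources and receivers, the same is true of the DSO dual objective. Here we need either smooth data and simple (caustic-free) trial media, or a band limit on the travel times. Among simple media, exact data admit only one stationary point, namely the true medium with zero statics.

## 1 Introduction

A local optimization method can be trusted to find a velocity model only if the stationary points of its objective function are global minimizers. DSO was designed with this property in mind. In the notation of Gockenbach [2], $A(x)y$ is the predicted data, $Wy=0$ is the physical constraint, and the DSO objective function is

$$J_r(x)=\min_y\left\{\|A(x)y-d\|^2+r^2\|Wy\|^2\right\}.$$

Gockenbach identified the limit of $J_r/r^2$ as $r\downarrow0$ with the *dual* objective function

$$J_0(x)=\min\left\{\|Wy\|^2:A(x)y=d\right\}.$$

He showed that good behavior of $J_0$ is inherited by $J_r$ when $r$ and the noise are small (see also [3]). That $J_0$ has a single stationary point is a hypothesis of his theory. He proves it for a problem with one parameter, and illustrates it numerically for a problem with two.

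Related properties have since been established for layered media at high frequency [12], for a single trace [13], and for a few parameters under a transport misfit [7]. For transmission through heterogeneous media, Symes [14] showed that certain extended-source objectives tend to least-squares misfits of travel time. This moves the question to travel-time tomography.

Uniqueness in that problem is classical [8], but it does not settle the question. The data are overdetermined, so a nonzero residual might be invisible to back-projection. The convexification method [5] obtains global convergence by changing the unknown and discretizing some of the variables. We know of no published result excluding spurious stationary points of a semblance or travel-time misfit over general two-dimensional slowness fields.

Our approach is suggested by two features of [2]. One is the principle of enlarging the model until any data can be fitted. The other is the last experiment there, in which individual traces are shifted in time. We make such shifts part of the model. The point is that *one* linear space of shifts, computed from the acquisition geometry alone, accounts for every residual that back-projection can miss, in *every* medium whose rays do not graze the boundary. For a ring survey this space is also small enough that simple media are still determined uniquely.

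The reason is topological. The number of times two least-time rays cross depends only on the order of their endpoints. Let $X$ be the operator having this number as its kernel, and let $I_n^*$ be back-projection in the slowness $n$. We prove that

$$\langle X\sigma,\sigma\rangle\le\frac2\pi\,\|I_n^*\sigma\|^2_{L^2}\tag{1.1}$$

for every integrable residual $\sigma$, of either sign. The left side does not involve $n$.

The ingredients are classical. The integral formulas are those of Crofton and Santaló [11]. The Fourier expansion of $|\sin\theta|$ is used as in Hurwitz's treatment of mixed areas, and as in the theorem that isotropic fibre processes have the most intersections [4]. The uniqueness estimate is Mukhometov's [8], and we derive it from Santaló's formula in the manner of Croke [1]. For simple media, Pestov and Uhlmann [10] describe the range of the ray transform by operators which depend on the medium. What we believe to be new is the medium-independent bound (1.1) and its consequences for optimization.

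Section 2 describes the surveys and the objective functions. Section 3 lists the assumptions, and Section 4 proves (1.1). Section 5 draws the consequences for general misfits. In Section 6 we return to the examples, prove the results for DSO, and state what remains open.

## 2 Examples

We use the following notation:

$$\begin{array}{rcl}n&=&\text{slowness, a smooth function with positive upper and lower bounds},\\ s,\ g&=&\text{source and receiver coordinates},\\ m,\ h&=&\text{midpoint }(s+g)/2\text{ and half-offset }(g-s)/2,\\ \Gamma&=&\text{set of measured pairs, with measure }ds\,dg,\\ \tau_n&=&\text{least value of }\int n\,d\ell\text{ over the admissible paths from }s\text{ to }g.\end{array}$$

Here $d\ell$ is Euclidean arc length. Unmarked norms and inner products are those of $L^2$.

### 2.1 The ring survey

Let $\Omega\subset\mathbb R^2$ be smooth, bounded and simply connected, with its boundary smoothly parameterized by $\mathbb R/2\pi\mathbb Z$. All paths in $\overline\Omega$ are admissible, and $\Gamma=\{0\le s<g<2\pi\}$.

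A natural class of models is the convex cone

$$\mathcal N=\{n:\ \partial_\perp n+\kappa n>0\text{ on }\partial\Omega\},$$

where $\kappa$ is the curvature of the boundary and $\partial_\perp$ is the outward normal derivative. The condition says that the boundary is strictly convex for the metric $n^2|dx|^2$. It places no restriction on $n$ in the interior.

We call $n\in\mathcal N$ *simple* if any two points are joined by a unique geodesic, depending smoothly on them. The following facts are standard [9].

- For $n\in\mathcal N$, a shortest path between boundary points is a geodesic which meets the boundary only at its ends, and at nonzero angles.
- Simplicity is an open condition. For simple $n$, the squared distance is smooth in its two arguments and in smooth parameters of $n$. Hence $\tau_n$ is smooth in $(m,h)$ and in such parameters, up to $h=0$ and $h=\pi$.

By reciprocity, functions on $\Gamma$ are functions of $(m,h)\in(\mathbb R/2\pi\mathbb Z)\times(0,\pi)$ invariant under $(m,h)\mapsto(m+\pi,\pi-h)$. The integral over $\Gamma$ equals the integral $dm\,dh$ over this cylinder. An orthonormal basis is

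$$e_{kl}=\pi^{-1}e^{ikm}\sin lh,\qquad k\in\mathbb Z,\quad l\ge1,\quad k+l\text{ odd}.$$

We write $\hat u_{kl}$ for the coefficients of a real function $u$, and $H^1_0$ for the $H^1$ functions vanishing at $h=0,\pi$. Define

$$V_+=\overline{\operatorname{span}}\{e_{kl}:l>|k|\},\qquad \mathcal S=\overline{\operatorname{span}}\{e_{kl}:l<|k|\}=V_+^\perp.\tag{2.1}$$

The elements of $\mathcal S$ are our *statics*. They are time shifts which vary faster with midpoint than with offset.

#### 2.1.1 Differential Semblance Optimization

As in [2], all traces are periodic in time with mean zero, and the data are written $d=\partial_tz$. The nonlinear variable is $x=(n,\chi)$, with $\chi\in\mathcal S$. We set

$$A(n,\chi)y=\frac{\partial y}{\partial t}(m,h,t-v),\qquad v=\tau_n+\chi,\qquad W=\frac{\partial}{\partial h}.$$

The solution of $Ay=d$ is $y=z(m,h,t+v)$. Therefore $J_0(n,\chi)=\mathcal F_0(\tau_n+\chi)$, where

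$$\mathcal F_0(v)=\|z_h+v_hz_t\|^2=\int_\Gamma\left(ev_h^2+2jv_h\right)+\|z_h\|^2,\tag{2.2}$$

with $e=\int z_t^2\,dt$ and $j=\int z_hz_t\,dt$. For all data, $\mathcal F_0$ is a convex quadratic in $v$. The difficulty lies entirely in the nonlinear map $n\mapsto\tau_n$.

We call the data *exact* if $z=a(m,h)f(t-\tau_{n^*})$. Here the amplitude $a>0$ and the waveform $f\neq0$ are smooth, and neither needs to be known. Since $\int ff'\,dt=0$, exact data give

$$\mathcal F_0(v)=\|f'\|^2\int_\Gamma a^2\left(\partial_h(v-\tau_{n^*})\right)^2+\text{const}.\tag{2.3}$$

### 2.2 Partial surveys

The domain and the paths are as above, but $\Gamma$ is any measurable set of pairs. The crosswell experiment is an example.

### 2.3 The layer-over-half-space problem

Let $\Omega=\{x:0<x_2<D(x_1)\}$, where $D$ is smooth and positive and $x_2$ is depth. Let $\Gamma$ be a bounded measurable set of surface pairs $s<g$. A path in $\overline\Omega$ is admissible if it touches the reflector $x_2=D(x_1)$. This is the model problem of [2], with a heterogeneous layer and a curved reflector.

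## 3 Abstract formulation

In each survey we call $n$ *regular* if, for almost every pair in $\Gamma$, every least-time path meets $\partial\Omega$ only at its ends and, in the layer problem, at one point of the reflector. We require the angles at these points to be nonzero. Such a path is a geodesic, reflected by Snell's law in the layer problem, and we call it a *ray*.

Every $n\in\mathcal N$ is regular. This is also true in the layer problem, because each leg of the path is a shortest path between boundary points. Regular media may have caustics and multiple arrivals.

### 3.1 Assumptions

(A1) The slowness $n$ is regular.

(A2) For almost every pair in $\Gamma$ there is exactly one least-time path $\gamma$.

(A3) There is a bounded symmetric kernel $X$ on $\Gamma\times\Gamma$, independent of $n$, such that almost every two of these paths cross exactly $X$ times, transversally.

We show in Section 6.1 that (A1) implies (A2) and (A3) in all three surveys. We also write $X$ for the compact self-adjoint operator on $L^2(\Gamma)$ with this kernel.

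The ray transform is $I_n\psi=\int_\gamma\psi\,d\ell$. We use slowness perturbations $\delta n\in C_c^\infty(\Omega)$. A point is *stationary* if the derivative of the objective vanishes along all such perturbations and all allowed perturbations of the statics.

## 4 Analysis of the linearized problem

Assumptions (A1)–(A3) are in force throughout this section and the next.

**Lemma 1** *As $\epsilon\to0$, $(\tau_{n+\epsilon\delta n}-\tau_n)/\epsilon\to I_n\delta n$ in $L^2(\Gamma)$.*

Proof: Fix a pair with a unique least-time path $\gamma$, and let $\gamma_\epsilon$ be a least-time path for $n+\epsilon\delta n$. Using each path as a competitor for the other medium, we obtain

$$\epsilon\int_{\gamma_\epsilon}\delta n\,d\ell\le\tau_{n+\epsilon\delta n}-\tau_n\le\epsilon\int_\gamma\delta n\,d\ell .$$

Parameterize the paths on $[0,1]$ proportionally to $n$-time. The $n$-time of $\gamma_\epsilon$ tends to $\tau_n$, so the Arzelà–Ascoli theorem and uniqueness give $\gamma_\epsilon\to\gamma$ uniformly.

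Now $\int_{\gamma_\epsilon}\delta n\,d\ell$ is the $n$-time of $\gamma_\epsilon$ multiplied by $\int_0^1(\delta n/n)(\gamma_\epsilon(t))\,dt$. It therefore converges to $I_n\delta n$. The difference quotients are uniformly bounded, and dominated convergence applies.

□

We denote the direction of a ray by the angle $\theta$.

**Lemma 2** *Let $\sigma\in L^1(\Gamma)$ be a Borel function. There is a function $F(x,\theta)$ such that*

$$\int_\Gamma\sigma\int_\gamma\psi(x,\theta)\,d\ell=\int_\Omega\int_0^{2\pi}\psi F\,d\theta\,dx\tag{4.1}$$

*for Borel functions $\psi$, and*

$$\int_\Gamma\sigma\,\#(\gamma\cap c)=\int_c\int_0^{2\pi}|\sin(\theta-\theta_c)|\,F\,d\theta\,d\ell\tag{4.2}$$

*for piecewise smooth curves $c$ with direction $\theta_c$. Here $\#$ counts transversal crossings in $\Omega$. The function associated with $|\sigma|$ is $|F|$. The formulas hold whenever the integrands are nonnegative or the integrals converge absolutely.*

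Proof: Label a ray leaving the boundary point $x(s)$ by $s$ and its tangential momentum $p=n\,(\cos\theta,\sin\theta)\cdot x'(s)$. The labels of rays form an open set, on which the final point $G(s,p)$ is smooth.

Let $\Gamma_0\subset\Gamma$ be a Borel set of full measure on which the least-time path is unique and is a ray. Let $E$ be the set of labels for which $(s,G)\in\Gamma_0$ and the time along the ray equals $\tau_n(s,G)$. Then $E$ is a Borel set, and $(s,p)\mapsto(s,G)$ maps it bijectively onto $\Gamma_0$. By the change of variables formula, $\sigma\,ds\,dg$ corresponds to $\phi\,ds\,dp$, where

$$\phi=\sigma(s,G)\,|\partial_pG|\text{ on }E,\qquad\phi=0\text{ elsewhere}.$$

Each $(x,\theta)$ lies on at most one oriented ray. Set $F(x,\theta)=n(x)\phi$, with $\phi$ evaluated on that ray, and set $F=0$ if there is none.

The ray flow and Snell reflection preserve the symplectic form. Thus $ds\,dp$ is carried to $n|\sin(\theta-\theta_c)|\,d\ell\,d\theta$ on the directions over a curve $c$, and $ds\,dp\,d\ell$ is carried to $n\,dx\,d\theta$. These are the formulas of Crofton and Santaló [11]. They give (4.2) and (4.1), respectively.

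□

Taking $\psi$ independent of $\theta$ in (4.1) shows that the back-projection is the integrable function

$$I_n^*\sigma(x)=\int_0^{2\pi}F(x,\theta)\,d\theta .$$

**Theorem 1** *For every real $\sigma\in L^1(\Gamma)$,*

$$\langle X\sigma,\sigma\rangle\le\frac2\pi\int_\Omega|I_n^*\sigma|^2\,dx,$$

*where the right side may be infinite.*

Proof: Apply (4.2) with $c$ equal to a least-time ray $\gamma'$. By (A3), for almost every $\gamma'$ the left side is $X\sigma$ evaluated at the endpoints of $\gamma'$. Multiply by $\sigma$, integrate over $\gamma'$, and use (4.1). This gives

$$\langle X\sigma,\sigma\rangle=\int_\Omega\int_0^{2\pi}\!\!\int_0^{2\pi}|\sin(\theta-\theta')|\,F(x,\theta)F(x,\theta')\,d\theta\,d\theta'\,dx.\tag{4.3}$$

To justify these steps, carry them out first for $|\sigma|$. The left side is then finite because $X$ is bounded, so all the integrals converge absolutely.

For almost every $x$, the function $F(x,\cdot)$ is integrable. Insert the uniformly convergent series

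$$|\sin\theta|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2k\theta}{4k^2-1}.$$

The inner double integral in (4.3) becomes

$$\frac2\pi\left(\int F\,d\theta\right)^2-\frac4\pi\sum_{k\ge1}\frac1{4k^2-1}\left|\int Fe^{2ik\theta}\,d\theta\right|^2 .$$

This is at most $\frac2\pi|I_n^*\sigma(x)|^2$. Integration over $x$ completes the proof.

□

## 5 Analysis of the outer problem

Call a closed subspace $V\subset L^2(\Gamma)$ *positive* if $\langle X\sigma,\sigma\rangle>0$ for all nonzero $\sigma\in V$. The canonical example is the closed span of the eigenfunctions of $X$ with positive eigenvalues. It depends only on the survey.

**Theorem 2** *Let $V$ be positive, and let $\mathcal F$ be Fréchet differentiable on $L^2(\Gamma)$. Suppose that $(n,\chi)$, with $n$ regular and $\chi\in V^\perp$, is a stationary point of $\mathcal F(\tau_n+\chi)$. Then $\nabla\mathcal F(\tau_n+\chi)=0$. If $\mathcal F$ is convex, then $\tau_n+\chi$ minimizes $\mathcal F$ over all of $L^2(\Gamma)$.*

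Proof: Let $\sigma=\nabla\mathcal F(\tau_n+\chi)$. Stationarity in $\chi$ gives $\sigma\in V$. Stationarity in $n$ and Lemma 1 give $I_n^*\sigma=0$. By Theorem 1, $\langle X\sigma,\sigma\rangle\le0$, so $\sigma=0$.

□

No assumption is made about the data, which need not come from any medium. The theorem covers least-squares tomography with any bounded nonnegative weight.

It also covers $\mathcal F(v)=\int_\Gamma\int(t-v)^2d^2\,dt$, for traces of bounded energy supported in a bounded time interval. This is the dual objective for the time-shift model when $W$ is multiplication by $t$, the annihilator used in [13], [14].

The next result is a quantitative version. Its constant does not depend on the medium, the data, the survey, or the number of terms.

**Corollary 1** *Let $\psi_1,\dots,\psi_N$ be orthonormal eigenfunctions of $X$ with eigenvalues $\lambda_i>0$. For any $\tau^{\rm obs}\in L^2(\Gamma)$, define*

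$$J(n)=\sum_{i=1}^N\lambda_i^{-1}\langle\tau_n-\tau^{\rm obs},\psi_i\rangle^2 .$$

*Then $\|\nabla J(n)\|^2\ge2\pi J(n)$ at every regular $n$.*

Proof: We have $\nabla J=I_n^*\sigma$, where $\sigma=2\sum\lambda_i^{-1}\langle\tau_n-\tau^{\rm obs},\psi_i\rangle\psi_i$. Since $\langle X\sigma,\sigma\rangle=4J$, Theorem 1 gives the result.

□

**Corollary 2** *Let $P$ be the orthogonal projection onto a finite-dimensional positive space $V$, and let $n$ be regular. Every element of $V$ near $P\tau_n$ equals $P\tau_{n+\delta n}$ for some small $\delta n\in C_c^\infty(\Omega)$.*

Proof: By Theorem 1, $I_n^*$ is injective on $V$, so $PI_n$ maps $C_c^\infty(\Omega)$ onto $V$. Choose a finite-dimensional space of perturbations on which $PI_n$ is invertible. On this space, $\delta n\mapsto P\tau_{n+\delta n}$ is locally Lipschitz and has a linear directional derivative at zero. It is therefore differentiable there, with invertible derivative. Brouwer's theorem gives the conclusion.

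□

## 6 The examples revisited

### 6.1 Verification of hypotheses

**Lemma 3** *In all three surveys, (A1) implies (A2) and (A3). In the ring and partial surveys, $X=1$ if the two pairs of endpoints alternate around the boundary, and $X=0$ otherwise. In the layer problem,*

$$X=\mathbf 1_{(s-s')(g-g')<0}+\mathbf 1_{(s-g')(g-s')<0}.$$

Proof: A path can be prolonged along the boundary, so $\tau_n$ is locally Lipschitz and hence differentiable almost everywhere. At a point of differentiability, consider a least-time ray with initial momentum $p$. Moving its initial point and bending its first arc produces competitors. Their time is a smooth function of $s$ which touches $\tau_n$ from above and has derivative $-p$. Thus $p=-\partial_s\tau_n$, which determines the ray. This proves (A2).

Next consider two shortest paths which meet the boundary only at their four distinct ends. They are distinct geodesics, so they can meet only transversally. They cannot meet twice, for exchanging the arcs between two crossings would produce a shortest path with a corner. By the Jordan curve theorem, they cross once if their ends alternate, and otherwise not at all. This settles the ring and partial surveys.

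In the layer problem, let two rays reflect at horizontal positions $b$ and $b'$. The rays through a given point of the reflector form a null set, by the change of variables in Lemma 2. We may therefore assume that $b<b'$ and that the four surface points are distinct.

By the previous argument, the leg of the first ray ending at the surface point $a$ crosses the leg of the second ending at $a'$ exactly when $a>a'$. The number of crossings is thus

$$\left(\mathbf 1_{s>s'}+\mathbf 1_{g>g'}\right)+\left(\mathbf 1_{s>g'}+\mathbf 1_{g>s'}\right).$$

The two terms in the first bracket cannot both equal one. If they did, we could exchange the parts of the rays between the two crossings. Both new paths would touch the reflector and their total time would be unchanged, so they would be least-time paths with corners.

The first bracket therefore equals $\mathbf 1_{(s-s')(g-g')<0}$. Reversing the second ray gives the same conclusion for the second bracket.

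□

### 6.2 The ring survey: preliminaries

The eigenfunctions of $X$ can be found explicitly. Put

$$b_{kl}=\frac{l^2-k^2}4,$$

which is never zero because $k+l$ is odd. The $b_{kl}$ are the eigenvalues of $\partial_s\partial_g=\frac14(\partial_m^2-\partial_h^2)$ on the basis $e_{kl}$.

**Lemma 4** *We have $Xe_{kl}=(2/b_{kl})e_{kl}$. Hence $V_+$ is positive, and for all regular $n$ and all $\sigma\in L^2(\Gamma)$,*

$$\sum_{k,l}\frac{|\hat\sigma_{kl}|^2}{b_{kl}}\le\frac1\pi\|I_n^*\sigma\|^2.\tag{6.1}$$

Proof: For smooth $\sigma$, the function $w=X\sigma$ is

$$w(s,g)=\int_s^g\int_g^{s+2\pi}\sigma(a,a')\,da'\,da .$$

It vanishes at $h=0,\pi$, and $w_{sg}=\sigma(s,g)+\sigma(g,s+2\pi)=2\sigma$. Thus $b_{kl}\hat w_{kl}=2\hat\sigma_{kl}$. Inequality (6.1) is now Theorem 1.

□

Theorem 2 therefore applies with the statics (2.1). Eliminating them from an unweighted least-squares misfit amounts to applying a fan filter to the residual.

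This filter cannot be widened. In the unit disk with $n\equiv1$,

$$I_1^*\sigma(x)=\int_0^{2\pi}\frac{\sigma}{\sin h}\,dm,\qquad\cos h=x_1\cos m+x_2\sin m .$$

The ratio $\sin lh/\sin h$ is a polynomial of degree $l-1$ in $\cos h$, so $I_1^*e_{kl}=0$ whenever $l<|k|$. These are the classical moment conditions [6]. Every space strictly larger than $V_+$ thus contains a nonzero residual whose back-projection vanishes.

Define the symmetric form

$$B(u,w)=\frac14\int_\Gamma(u_hw_h-u_mw_m),$$

so that $B(u,u)=\sum b_{kl}|\hat u_{kl}|^2$ on $H^1_0$. For $w\in H^2\cap H_0^1$ we have $B(u,w)=\langle u,w_{sg}\rangle$. The inequality in the next lemma is due to Mukhometov [8].

**Lemma 5** *Let $n$ and $n^*$ be simple. Put $u=\tau_n-\tau_{n^*}$, $\mu=\partial_s\partial_g\tau_n$ and $R=I_nn^*-\tau_{n^*}$. Then $\mu\ge0$, $R\ge0$, and*

$$B(u,u)=\pi\|n-n^*\|^2+2\langle\mu,R\rangle\ge\pi\|n-n^*\|^2.\tag{6.2}$$

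Proof: Fermat's principle gives $R\ge0$. For simple $n$, the momentum $p=-\partial_s\tau_n$ decreases through its whole range as $g$ goes around the boundary. Hence $\mu\ge0$, and $\mu\,ds\,dg$ corresponds to $ds\,dp$.

Exactly one orientation of each geodesic is counted in $\Gamma$. For $\sigma=\mu$, Lemma 2 therefore gives $F(x,\theta)+F(x,\theta+\pi)=n(x)$ almost everywhere, so $I_n^*\mu=\pi n$. It follows that

$$B(\tau_n,\tau_n)=\pi\|n\|^2,\qquad B(\tau_{n^*},\tau_n)=\langle I_nn^*-R,\mu\rangle=\pi\langle n,n^*\rangle-\langle\mu,R\rangle .$$

In the same way $B(\tau_{n^*},\tau_{n^*})=\pi\|n^*\|^2$. Expanding $B(u,u)$ gives (6.2).

□

For $\sigma=\mu$ the even harmonics of $F$ of positive order vanish. The constant in Theorem 1 is therefore attained in every simple medium.

### 6.3 The ring survey: the dual problem

We can now prove the main result on DSO. Let $V_N=\operatorname{span}\{e_{kl}:|k|<l\le N\}$, and let $P_N$ be the orthogonal projection onto it.

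**Theorem 3**

1. *Let $z$ be of class $C^2$ up to $h=0,\pi$. Suppose that $(n,\chi)$, with $n$ simple and $\chi\in\mathcal S\cap H^2\cap H^1_0$, is a stationary point of $J_0$. Then $\tau_n+\chi$ minimizes $\mathcal F_0$ over $H^1_0$. For every simple $n'$ and every $\chi'\in\mathcal S\cap H_0^1$,*
$$J_0(n',\chi')\ge J_0(n,\chi)+4\pi(\min e)\,\|n'-n\|^2.\tag{6.3}$$
*If $\min e>0$, there is at most one such stationary point.*

2. *If the data are exact and $n^*$ is simple, then the only such stationary point is $(n^*,0)$.*

3. *Let $z\in H^1$, with $e$ bounded, and let $N\ge1$. Every stationary point of*
$$\mathcal F_0(P_N\tau_n+\chi),\qquad n\in\mathcal N,\quad\chi\in V_N^\perp\cap H^1_0,$$
*is a global minimizer. Here $n$ need not be simple.*

Proof:

1. Put $v=\tau_n+\chi$. By (2.2), the derivative of $\mathcal F_0$ at $v$ in a direction $w\in H^1_0$ is $\langle\sigma,w\rangle$, where
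$$\sigma=-2\,\partial_h(ev_h+j)\in L^2(\Gamma).$$
Stationarity in $\chi$ gives $\sigma\in V_+$. Since $n$ is simple, $\tau_{n+\epsilon\delta n}$ is differentiable in $\epsilon$ with values in $H^1_0$. Stationarity in $n$ therefore gives $I_n^*\sigma=0$. By (6.1), $\sigma=0$.

   Since $\mathcal F_0$ is quadratic, it follows that
$$\mathcal F_0(v')=\mathcal F_0(v)+\int_\Gamma e\,\left(\partial_h(v'-v)\right)^2\qquad\text{for all }v'\in H^1_0.$$
Take $v'=\tau_{n'}+\chi'$ and $u=\tau_{n'}-\tau_n$. The functions $v'-v$ and $u$ have the same component in $V_+$. By (6.2),
$$\|\partial_h(v'-v)\|^2\ge\sum_{l>|k|}l^2|\hat u_{kl}|^2\ge4B(u,u)\ge4\pi\|n'-n\|^2 .$$
This proves (6.3). If $\min e>0$, two stationary points have the same $v$ and the same $n$, and hence the same $\chi$.

2. By (2.3), $(n^*,0)$ is a global minimizer and $\min e>0$. Part 1 gives uniqueness.

3. At a stationary point, the derivative of $\mathcal F_0$ is a linear functional on $H^1_0$ which vanishes on $V_N^\perp\cap H^1_0$. It is therefore represented by some $\sigma\in V_N$. Lemma 1 gives $I_n^*\sigma=0$, and (6.1) gives $\sigma=0$. The convexity of $\mathcal F_0$ completes the proof.

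□

There is no restriction on the frequency, on the size of the noise, or on the distance between the trial and true media. Taking $(n',\chi')=(n^*,0)$ in (6.3) bounds the error for noisy data by the value of the dual objective at the true medium:

$$4\pi(\min e)\,\|n-n^*\|^2\le J_0(n^*,0).$$

In part 3, Corollary 2 shows that a global minimizer exists whenever the minimizer of $\mathcal F_0$ over $H^1_0$ is close enough to the travel time of some medium in $\mathcal N$.

### 6.4 The ring survey: fewer statics

For exact data and simple media, the statics can be reduced, penalized, or omitted. In this subsection $u=\tau_n-\tau_{n^*}$.

**Theorem 4** *Let $q_{kl}=q_{-k,l}$ be real numbers of size $O(k^2+l^2)$ such that*

$$q_{kl}\ge b_{kl}\ \text{ for }l>|k|,\qquad|q_{kl}|\le|b_{kl}|\ \text{ for }l<|k| .$$

*Let $J(n)=\frac12\sum q_{kl}|\hat u_{kl}|^2$. Then, for all simple $n$ and $n^*$,*

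$$\|n-n^*\|\le\frac1\pi\,\|\nabla J(n)\| .$$

*In particular, $n^*$ is the only simple stationary point of $J$.*

Proof: Since $u\in H^2\cap H^1_0$, the function $\sigma$ with $\hat\sigma_{kl}=q_{kl}\hat u_{kl}$ lies in $L^2$, and $\nabla J=I_n^*\sigma$. The hypotheses give $q_{kl}^2/b_{kl}\ge b_{kl}$ for both signs of $b_{kl}$. By (6.1) and (6.2),

$$\frac1\pi\|\nabla J\|^2\ge\sum\frac{q_{kl}^2}{b_{kl}}|\hat u_{kl}|^2\ge B(u,u)\ge\pi\|n-n^*\|^2 .$$

□

By (2.3), the usual dual objective for constant amplitude and no statics corresponds to $q_{kl}=l^2/4$. The following choices satisfy the hypotheses.

- **Least squares.** The choice $q_{kl}=|b_{kl}|$ is travel-time tomography in a fixed Hilbert norm. No part of the data is discarded.
- **Offset semblance minus midpoint semblance.** The choice $q_{kl}=b_{kl}$ is proportional to $\|\partial_hy\|^2-\|\partial_my\|^2$, where $A(n,0)y=d$ and the amplitude is constant.
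- **A narrow fan.** Take $q_{kl}=l^2/4$, except that $q_{kl}=0$ when $l<|k|<\sqrt2\,l$. This is the usual dual objective with statics confined to that fan.
- **Penalized statics.** Minimize $\frac18\left[\|\partial_h(u+\chi)\|^2+\rho^2(\|\chi_m\|^2-\|\chi_h\|^2)\right]$ over $\chi\in\mathcal S\cap H_0^1$. For $l<|k|$ this gives $0\le q_{kl}\le\rho^2|b_{kl}|$, so every weight $\rho\le1$ is allowed.

For the unmodified objective we obtain an explicit sufficient condition.

**Theorem 5** *Let $n$ and $n^*$ be simple, and let $J(n)=\frac18\|u_h\|^2$. If*

$$\partial_h^2\tau_n+\partial_h^2\tau_{n^*}\le2\,\partial_m^2\tau_n\quad\text{on }\Gamma,\tag{6.4}$$

*then $\langle\nabla J(n),n-n^*\rangle\ge\pi\|n-n^*\|^2$. In particular, $n$ is not stationary unless $n=n^*$.*

Proof: We have $\nabla J=I_n^*\sigma$ with $\sigma=-u_{hh}/4$. In the notation of Lemma 5, condition (6.4) says that $\sigma\le2\mu$, and $I_n(n-n^*)=u-R$. Since $R\ge0$,

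$$\langle\nabla J,n-n^*\rangle=\frac14\|u_h\|^2-\langle\sigma,R\rangle\ge B(u,u)-2\langle\mu,R\rangle=\pi\|n-n^*\|^2 .$$

□

Condition (6.4) holds, for example, when both travel times are concave in offset and the trial travel time is independent of midpoint. The true medium need have no symmetry.

### 6.5 Partial surveys and the layer-over-half-space problem

By Lemma 3, Theorem 2 and its corollaries apply to these surveys. In the layer problem the reflector may also be unknown, since stationarity with respect to it is never used.

To see that the positive space is large, take $\sigma=w_{sg}$, with $w$ smooth and compactly supported in the interior of $\Gamma$. Direct integration gives $X\sigma=2w$ for a partial survey and $X\sigma=-2w$ for the layer. Hence

$$\langle X\sigma,\sigma\rangle=\pm\frac12\left(\|w_h\|^2-\|w_m\|^2\right),$$

with the upper sign for a partial survey. The positive space is thus infinite-dimensional whenever $\Gamma$ has interior points. In the layer problem it contains residuals which vary faster with midpoint than with offset.

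### 6.6 Limits of the results

The analysis is two-dimensional and kinematic. It treats the dual problem, and not the penalty function $J_r$ for $r>0$ or the full wave equation.

Uniqueness of the medium is proved only for the ring survey and among simple media. In the other cases every stationary point is a global minimizer, but there may be many.

The theorems concern stationary points. For arbitrary data a stationary point need not exist, and we have not shown that a descent sequence remains in the class of models considered. Finally, we do not know whether the unmodified dual objective has spurious stationary points among simple media when (6.4) fails.
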